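\documentclass{amsart}
\usepackage{amssymb}
\usepackage{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{M_{\mathcal{X}}}

\begin{document}
\title[Strategy-proofness in finite median semilattices]{Strategy-proof aggregation rules in finite median semilattices: a short proof of the Savaglio--Vannucci theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A short, self-contained proof is given of a theorem of Savaglio and Vannucci. It states that three properties of an aggregation rule in a finite median join-semilattice are equivalent: strategy-proofness on every rich domain of locally unimodal preorders, monotonicity with respect to median betweenness, and monotonic independence with respect to meet-irreducibles. Each meet-irreducible is regarded as a binary issue. The last two properties are then seen to say the same thing: once the other reports are fixed, an agent either has no influence on a given issue or decides it. A representation of these rules by nested order filters of coalitions and an application to social welfare functions are included.

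\textit{JEL Classification:} D71
\end{abstract}

\maketitle

\section{Introduction}

An aggregation rule receives one proposed outcome from each agent and returns a collective outcome. It is \emph{strategy-proof} if no agent can ever gain by proposing something other than her favourite outcome. With unrestricted preferences and at least three attainable outcomes, the Gibbard--Satterthwaite theorem leaves only dictatorships. Many more rules become available when the outcome space has a notion of \emph{betweenness} and preferences are \emph{single peaked} with respect to it. Finite median join-semilattices are such spaces. They include finite chains, finite distributive lattices, and the set of total preorders on a finite set.

Savaglio and Vannucci (2022, Theorem 1) proved that the following properties of a rule in a finite median join-semilattice are equivalent: strategy-proofness on every rich domain of locally unimodal preorders, $B_\mu$-monotonicity, and monotonic $\M$-independence. The purpose of this note is to prove their theorem more simply. As in their statement, preferences may be incomplete, and the rule need not be onto, anonymous or idempotent.

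The proof regards each meet-irreducible $m$ as the \emph{issue} `is the outcome below $m$?' and rests on two observations.

\begin{description}
\item[$(i)$] (see Claim \ref{cl}) An outcome lies between two others exactly when it sides with at least one of them on every issue. The order structure is used only here.

\item[$(ii)$] (see Theorem \ref{main}) Fix an issue and the reports of all agents but one. Then $B_\mu$-monotonicity and monotonic $\M$-independence both say that \emph{the collective answer either is constant or copies the remaining agent's answer}.
\end{description}

The link with strategy-proofness then comes from one utility function with at most three values. No outside result is used in the proof.

The ingredients have a history. Coding elements by irreducibles goes back to Birkhoff (1937), and Monjardet (1990) applied it to aggregation. Monotonicity with respect to betweenness comes from Danilov (1994). The issue-by-issue view of manipulation is that of Nehring and Puppe (2007) and Dietrich and List (2007). Our contribution is the route through observation $(ii)$. Together with $(i)$, it replaces the median identities, the repeated lattice computations and the case distinctions of the original proof.

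Section 2 fixes the model and proves Claim \ref{cl}. Section 3 states the theorem and a corollary, Section 4 specializes the theorem to social welfare functions, and Section 5 comments on the hypotheses. The theorem is proved from Claim \ref{cl} in Appendix A, and earlier work is discussed in Appendix B.

\section{Notation, definitions and preliminaries}

The definitions are those of Savaglio and Vannucci (2022). Let $N=\{1,\dots,n\}$ be the set of agents. Let $\X=(X,\leqslant)$ be a nonempty finite join-semilattice with top element $\mathbf{1}$. A subset of $X$ with a lower bound has a meet, namely the join of its lower bounds. In particular $\bigwedge\varnothing=\mathbf{1}$. An element $m$ is \emph{meet-irreducible} if $m=\bigwedge Y$ implies $m\in Y$. We write $\M$ for the set of such elements, so that $\mathbf{1}\notin\M$.

\begin{definition}
$\X$ is \textbf{median} if it satisfies:
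\begin{description}
\item[$(i)$] \emph{upper distributivity}: $\uparrow u=\{x\in X:u\leqslant x\}$ is a distributive lattice for each $u\in X$;
\item[$(ii)$] \emph{co-coronation}: three elements have a meet whenever each two of them do.
\end{description}
\end{definition}

Assume that $\X$ is median. Any two of $x\vee y$, $y\vee z$, $x\vee z$ have a common lower bound. By co-coronation we may therefore define the \emph{median} and the \emph{intervals}
\[
\mu(x,y,z)=(x\vee y)\wedge(y\vee z)\wedge(x\vee z),\qquad
I^\mu(x,y)=\{z\in X:\mu(x,y,z)=z\}.
\]
The \emph{betweenness} relation $B_\mu$ consists of the triples $(x,z,y)$ with $z\in I^\mu(x,y)$.

\begin{definition}
A preorder $\succcurlyeq$ on $X$, with asymmetric part $\succ$, is \textbf{locally unimodal} if it has a unique maximum $top(\succcurlyeq)$ and $y\succ z$ never holds when $z\in I^\mu(top(\succcurlyeq),y)$.\footnote{The original definition exempts $z=top(\succcurlyeq)$. This changes nothing, since no outcome is strictly preferred to the top.} The set of these preorders is $U_{B_\mu}$. A domain $D\subseteq U_{B_\mu}$ is \textbf{rich} if, for all $x,y\in X$, it contains a preorder with top $x$ whose upper contour $\{z:z\succcurlyeq y\}$ at $y$ equals $I^\mu(x,y)$.
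\end{definition}

An \emph{aggregation rule} is a function $f:X^N\to X$. Given $x_N\in X^N$, we write $(t,x_{-i})$ for the profile obtained by replacing $x_i$ with $t$, and we put $N_m(x_N)=\{i\in N:x_i\leqslant m\}$.

\begin{definition}
An aggregation rule $f$ is:
\begin{description}
\item[$(i)$] \textbf{strategy-proof} on $D^N$ if, for every $(\succcurlyeq_j)_{j\in N}\in D^N$ with profile of tops $x_N$, there are no $i\in N$ and $t\in X$ with $f(t,x_{-i})\succ_i f(x_N)$;
\item[$(ii)$] $B_\mu$-\textbf{monotonic} if $f(x_N)\in I^\mu(x_i,f(t,x_{-i}))$ for all $x_N\in X^N$, $i\in N$ and $t\in X$;
\item[$(iii)$] \textbf{monotonically} $\M$-\textbf{independent} if, for all $m\in\M$ and $x_N,y_N\in X^N$ with $N_m(x_N)\subseteq N_m(y_N)$, the inequality $f(x_N)\leqslant m$ implies $f(y_N)\leqslant m$.
\end{description}
\end{definition}

For $m\in\M$, let $\chi_m(x)=1$ if $x\leqslant m$ and $\chi_m(x)=0$ otherwise. This is the answer of $x$ on issue $m$. The following facts are classical, and we prove them in full.

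\begin{claim}\label{cl}
Let $\X$ be a finite median join-semilattice and $x,y,z\in X$.
\begin{enumerate}
\item[(a)] If $x\nleqslant y$, then some $m\in\M$ satisfies $y\leqslant m$ and $x\nleqslant m$.
\item[(b)] If $m\in\M$, $\bigwedge Y$ exists and $\bigwedge Y\leqslant m$, then $w\leqslant m$ for some $w\in Y$.
\item[(c)] $z\in I^\mu(x,y)$ if and only if $\chi_m(z)\in\{\chi_m(x),\chi_m(y)\}$ for every $m\in\M$.
\end{enumerate}
\end{claim}

\begin{proof}
(a) Take $m$ maximal in $\{w:y\leqslant w,\ x\nleqslant w\}$. The elements strictly above $m$ are above $x$, and so is any meet of them. Hence $m$ is not such a meet, and $m\in\M$.

(b) Distributivity of $\uparrow\bigwedge Y$ gives $m=m\vee\bigwedge Y=\bigwedge_{w\in Y}(m\vee w)$. So $m=m\vee w$ for some $w\in Y$.

(c) By (b), $\mu(x,y,z)\leqslant m$ exactly when one of $x\vee y$, $y\vee z$, $x\vee z$ is below $m$. Thus $\chi_m(\mu(x,y,z))$ is the majority value among $\chi_m(x),\chi_m(y),\chi_m(z)$. By (a), $z=\mu(x,y,z)$ exactly when $\chi_m(z)$ is that majority value for every $m$, which is the stated condition.
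\end{proof}

\section{Main results}

Given a rule $f$ and an issue $m\in\M$, an \emph{$m$-response} of $f$ is a function
\[
g:X\to\{0,1\},\qquad g(t)=\chi_m(f(t,x_{-i})),
\]
obtained by fixing an agent $i$ and the reports $x_{-i}$ of the others. The equivalence of $(i)$--$(iii)$ below is Theorem 1 of Savaglio and Vannucci (2022). Statement $(iv)$ is added because the proof passes through it.

\begin{theorem}\label{main}
For an aggregation rule $f:X^N\to X$ in a finite median join-semilattice $\X$, the following are equivalent:
\begin{enumerate}
\item[$(i)$] $f$ is strategy-proof on $D^N$ for every rich domain $D\subseteq U_{B_\mu}$;
\item[$(ii)$] $f$ is $B_\mu$-monotonic;
\item[$(iii)$] $f$ is monotonically $\M$-independent;
\item[$(iv)$] for each $m\in\M$, every $m$-response of $f$ is constant or equal to $\chi_m$.
\end{enumerate}
Moreover, all four hold as soon as $f$ is strategy-proof on $D^N$ for one rich domain $D\subseteq U_{B_\mu}$ consisting of total preorders.
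\end{theorem}

The proof is in Appendix A. A description of these rules by winning coalitions follows from it. An \emph{order filter} of coalitions is a possibly empty family of subsets of $N$ that is closed under taking supersets. Call a family $(F_m)_{m\in\M}$ of order filters \emph{nested} if $F_{m'}\subseteq F_m$ whenever $m'\leqslant m$.

\begin{corollary}\label{cor}
An aggregation rule $f$ in a finite median join-semilattice satisfies the conditions of Theorem \ref{main} if and only if there is a nested family of order filters such that, for every $x_N\in X^N$, the following meet exists and
\begin{equation}\label{rep}
f(x_N)=\bigwedge\{m\in\M:N_m(x_N)\in F_m\}.
\end{equation}
\end{corollary}

\begin{proof}
Assume $(iii)$. Let $F_m$ consist of the supersets of the coalitions $N_m(y_N)$ with $f(y_N)\leqslant m$. By $(iii)$, $N_m(x_N)\in F_m$ if and only if $f(x_N)\leqslant m$. By Claim \ref{cl}(a), every element is the meet of the meet-irreducibles above it, so \eqref{rep} holds. Now let $m'\leqslant m$ and $S\in F_{m'}$. The profile $x_N$ equal to $m'$ on $S$ and to $\mathbf{1}$ elsewhere has $N_{m'}(x_N)=N_m(x_N)=S$. Hence $f(x_N)\leqslant m'\leqslant m$, and $S\in F_m$.

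Conversely, assume \eqref{rep} for a nested family, and let $f(x_N)\leqslant m$ and $N_m(x_N)\subseteq N_m(y_N)$. Claim \ref{cl}(b) gives a meet-irreducible $m'\leqslant m$ with $N_{m'}(x_N)\in F_{m'}\subseteq F_m$. Since $N_{m'}(x_N)\subseteq N_m(x_N)\subseteq N_m(y_N)$, we get $N_m(y_N)\in F_m$. Thus $f(y_N)\leqslant m$, and $(iii)$ holds.
\end{proof}

\begin{remark}
Neither `total' in the last sentence of Theorem \ref{main} nor `nested' in Corollary \ref{cor} can be omitted.\footnote{Nestedness is not listed in the statement of Corollary 1 of Savaglio and Vannucci (2022), although the filters chosen in its proof are nested.} On the chain $a<b<c$, let $f(x_N)=a$ if $x_1=a$, and $f(x_N)=c$ otherwise. This rule is not $B_\mu$-monotonic, because $c\notin I^\mu(b,a)$. Yet it has the form \eqref{rep} with $F_a=\{S\subseteq N:1\in S\}$ and $F_b=\varnothing$. It is also strategy-proof on the rich domain formed by $a\succ b\succ c$, by $c\succ b\succ a$, and by the preorder with top $b$ in which $a$ and $c$ are incomparable. So the words `any rich domain' in the original theorem must mean `every rich domain', as they do in its original proof.
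\end{remark}

\section{An application to strategy-proof preference aggregation}

\begin{example}[Total preorders on a finite set]\label{ex}
Let $\mathcal{R}_A$ be the set of total preorders on a nonempty finite set $A$, ordered by inclusion. It is a median join-semilattice, and its meet-irreducibles are the total preorders with exactly two indifference classes (Janowitz (1984); see also Savaglio and Vannucci (2022), Example 1). Its aggregation rules are the \emph{social welfare functions}. For a nonempty proper subset $B$ of $A$, say that $R\in\mathcal{R}_A$ \emph{puts $B$ first} if it ranks every element of $B$ strictly above every element of $A\setminus B$.
\end{example}

\begin{proposition}
A social welfare function $f:\mathcal{R}_A^N\to\mathcal{R}_A$, with $A$ finite and nonempty, is strategy-proof on every rich domain of locally unimodal preorders on $\mathcal{R}_A$ if and only if, for each nonempty proper $B\subset A$, each $i\in N$ and each $R_{-i}$, one of the following holds:
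\begin{itemize}
\item whether $f(R_i,R_{-i})$ puts $B$ first does not depend on $R_i$;
\item for every $R_i$, the preorder $f(R_i,R_{-i})$ puts $B$ first exactly when $R_i$ does.
\end{itemize}
\end{proposition}

\begin{proof}
If $m$ has upper class $B$ and lower class $A\setminus B$, then $\chi_m(R)=1$ exactly when $R$ puts $B$ first. So this is the equivalence of $(i)$ and $(iv)$ in Theorem \ref{main}, applied to Example \ref{ex}.
\end{proof}

\section{Concluding remarks}

Appendix A uses the semilattice only through Claim \ref{cl}(c), and co-coronation serves only to make $\mu$ everywhere defined. As a result, Theorem \ref{main} holds in every finite upper distributive join-semilattice, provided $I^\mu(x,y)$ is read as the set of $z$ for which $\mu(x,y,z)$ exists and equals $z$.

The one extra point to check is that $\mu(x,y,z)$ exists when $\chi_m(z)\in\{\chi_m(x),\chi_m(y)\}$ for all $m$. In that case every meet-irreducible above $x\vee y$ is above $z$, so $z\leqslant x\vee y$ by Claim \ref{cl}(a). Then $z$ is a lower bound of the three joins, and their meet exists.

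\section{Appendix A}

\begin{proof}[Proof of Theorem \ref{main}]
$(ii)\Longrightarrow(i)$. An agent $i$ with top $x_i$ obtains $f(x_N)\in I^\mu(x_i,f(t,x_{-i}))$ by reporting it. Local unimodality therefore excludes $f(t,x_{-i})\succ_i f(x_N)$.
\smallskip

$(i)\Longrightarrow(ii)$. Suppose first that $f$ is strategy-proof on $D^N$ for a rich domain $D$ of total preorders. Given $x_N$, $i$ and $t$, put $y=f(t,x_{-i})$. Choose a profile in $D^N$ with tops $x_N$ in which the upper contour of $\succcurlyeq_i$ at $y$ is $I^\mu(x_i,y)$. Strategy-proofness and totality give $f(x_N)\succcurlyeq_i y$, that is, $f(x_N)\in I^\mu(x_i,y)$. This also covers the last sentence of the theorem.

It remains to exhibit such a domain. By Claim \ref{cl}(c), intervals contain their endpoints, $I^\mu(x,x)=\{x\}$, and
\begin{equation}\label{nest}
z\in I^\mu(x,w)\ \text{ and }\ w\in I^\mu(x,v)\quad\Longrightarrow\quad z\in I^\mu(x,v).
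\end{equation}
Given $x,y\in X$, rank outcomes by the sum $u$ of the indicator functions of $I^\mu(x,x)$ and $I^\mu(x,y)$. This total preorder has unique top $x$, and its upper contour at $y$ is $I^\mu(x,y)$. It is locally unimodal because \eqref{nest}, with $v=x$ and $v=y$, gives $u(z)\geq u(w)$ whenever $z\in I^\mu(x,w)$. These preorders form the required domain.
\smallskip

$(ii)\Longleftrightarrow(iv)$. By Claim \ref{cl}(c), statement $(ii)$ says that for each $m$, every $m$-response $g$ satisfies
\[
g(s)\in\{\chi_m(s),g(t)\}\qquad\text{for all }s,t\in X.
\]
The constants and $\chi_m$ satisfy this. If a nonconstant $g$ satisfies it, then for each $s$ we can choose $t$ with $g(t)\neq g(s)$, which forces $g(s)=\chi_m(s)$.
\smallskip

$(iii)\Longleftrightarrow(iv)$. If $N_m(x_N)\subseteq N_m(y_N)$ and we turn $x_N$ into $y_N$ one entry at a time, the coalition $N_m$ never loses a member. So $(iii)$ is equivalent to its restriction to profiles that differ in one entry. That restriction says that for each $m$, every $m$-response $g$ satisfies
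\[
\chi_m(s)\leq\chi_m(t)\ \Longrightarrow\ g(s)\leq g(t)\qquad\text{for all }s,t\in X.
\]
In other words, $g=\varphi\circ\chi_m$ for a nondecreasing $\varphi:\{0,1\}\to\{0,1\}$. These maps $\varphi$ are the two constants and the identity.
\end{proof}

\section{Appendix B}

\textbf{Related literature}\smallskip

The only earlier proof of the full theorem known to us is in Appendix A of Savaglio and Vannucci (2022), which builds on their work on bounded distributive lattices (Savaglio and Vannucci (2019)). The preorder represented by $u$ above is theirs, and so is the immediate step from $(ii)$ to $(i)$. They verify local unimodality of that preorder by deriving convexity of intervals from a five-variable median identity, quoted from Sholander. Here \eqref{nest} suffices, and it is read off from Claim \ref{cl}(c). They pass between $(ii)$ and $(iii)$ by two separate arguments. Each expands the median of a report and two outcomes as a lattice polynomial, distinguishes cases, and appeals to distributivity through a quoted version of Claim \ref{cl}(b). Here the median is evaluated once, before any rule is considered, and each of the two conditions is then solved for a single two-valued function $g$.

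Claim \ref{cl} is a semilattice form of the representation of finite distributive lattices by sets (Birkhoff (1937)). Monjardet (1990) studied independence conditions based on irreducibles, and the associated representations by families of coalitions, in a non-strategic setting. Corollary \ref{cor} is a representation of that kind.

Relating strategy-proofness to a betweenness condition by means of richness is a standard step. Danilov (1994) introduced the relevant monotonicity for trees, and Vannucci (2016) studies rich domains in interval spaces. A recent instance, for the aggregation of real intervals, is Proposition 1 of Yu (2026).

The closest precedents for our treatment of $(ii)$ and $(iii)$ concern binary issues. Nehring and Puppe (2007) characterize the onto strategy-proof social choice functions on rich single-peaked domains in property spaces as voting by issues. Dietrich and List (2007) show that a judgment aggregation rule with universal domain is non-manipulable exactly when it is both independent and monotonic. After the translation provided by Claim \ref{cl}(c), the equivalence of $(ii)$ and $(iii)$ is in substance their equivalence, and we claim no novelty for it. Our proof does not invoke either result. Statement $(iv)$ delivers independence and monotonicity together, and it needs no assumption on the range of the rule.

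\end{document}
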